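# What Does a Second Record Buy in Noninteractive Private Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smith, Thakurta and Upadhyay showed that a Lipschitz convex risk in $p$ dimensions can be minimized to error $\alpha$ from one round of locally private reports, using about $\varepsilon^{-2}\alpha^{-(p+1)}$ users with one record each.**

**We ask what is possible when each user holds $m$ records and protects all of them together. For every fixed dimension and every $m\ge1$, we determine the optimal error up to logarithmic factors. For constant $m$, the number of users needed is $\varepsilon^{-2}\alpha^{-\max\{2,\,p-m,\,2p/3\}}$. This improves the earlier exponent already for $m=1$ and $p\ge 2$. Each further record saves another factor of $1/\alpha$, until the exponent reaches $\max\{2,2p/3\}$. Each user sends a single bit.**

***Keywords*—Local differential privacy, user-level privacy, convex optimization, minimax rates.**

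## I. Introduction

A locally private protocol is easiest to deploy when every device sends one report and then goes offline. Optimization fits this pattern badly. The server needs precise information about the risk near its minimizer, but it has to pose its questions before it knows where the minimizer is.

Smith, Thakurta and Upadhyay [17] began the study of this problem. Their main result [17, Theorem 10] is a noninteractive protocol for arbitrary convex Lipschitz losses, with error $\tilde O((\varepsilon^2n)^{-1/(p+1)})$ for $n$ users. It reads one record per user. Devices usually hold several, and one might expect two or three records to be worth only a constant factor. We show that they change the exponent.

**Contributions.** We sharpen the theorem of [17], extend it to any number of records per user, and prove a matching lower bound for all noninteractive protocols. We add no assumption on the loss.

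### A. Background

**Differential privacy.** Each of $n$ users holds $m$ records. All $nm$ records are drawn independently from a distribution $\mathcal P$ on $\mathcal D$.

**Definition 1.** *A randomizer $Q$ is $\varepsilon$-LDP if $\Pr[Q(\mathbf d)\in A]\le e^\varepsilon\Pr[Q(\mathbf d')\in A]$ for all $\mathbf d,\mathbf d'\in\mathcal D^m$ and all events $A$. In a noninteractive protocol, each user runs one such randomizer. It may depend on public coins but not on other reports.*

The case $m=1$ is the model of [17]. We assume $\varepsilon\le1$ and write $N=\varepsilon^2n$.

**Convex optimization.** Let $B$ be the Euclidean unit ball of $\mathbb R^p$, and let $\mathcal C\subseteq B$ be closed and convex. Each loss $\ell(\cdot;d)$ is convex and 1-Lipschitz on $\mathcal C$. Put $L(\theta)=\mathbb E_{d\sim\mathcal P}\,\ell(\theta;d)$, $L^*=\min_{\mathcal C}L$ and $err_{\mathcal P}(\theta)=L(\theta)-L^*$.

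**Conventions.** The dimension is fixed. The constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $p$. For a failure probability $\gamma$, we set $\Lambda=C_0\ln(2nm/\gamma)$, where $C_0$ is sufficiently large in terms of the other constants.

### B. Summary of Results

Define
$$\mathcal R(N,m)=\frac1{\sqrt{mN}}+\frac1{m^{1/2}N^{2/p}}+\frac1{m^{3/4}N^{3/(2p)}}+\frac{1}{N^{1/(p-m)}},\tag{1}$$
where the last term is present only if $m<p$.

**Theorem 2** (Theorem 12, informal)**.** *If $N$ is at least polylogarithmic in $nm$, a noninteractive $\varepsilon$-LDP protocol with one-bit reports has error $\tilde O(\mathcal R(N,m))$.*

**Theorem 3** (Theorem 13, informal)**.** *Every noninteractive $\varepsilon$-LDP protocol has worst-case error $\tilde\Omega(\mathcal R(N,m))$.*

| Records per user | Error | Source |
|---|---|---|
| $m=1$ | at most $N^{-1/(p+1)}$ | [17] |
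| $1\le m\le p/3$ | $N^{-1/(p-m)}$ | this paper, tight |
| $p/3\le m\le N^{2/p}$ | $m^{-3/4}N^{-3/(2p)}$ | this paper, tight |
| $m\ge N^{2/p}$ | $m^{-1/2}N^{-2/p}$ | this paper, tight |

Figure 1. Error for $p\ge4$, up to logarithmic factors. For $p\le3$ the optimal error is $1/\sqrt{mN}$.

Here is the intuition for the exponents. A loss $|\langle u,\theta\rangle-b|$ bends along a hyperplane. The hyperplanes of $i$ generic records meet in a flat that crosses $\rho^{-(p-i)}$ cubes of side $\rho$. Suppose a hyperplane meets the minimizer's cube with probability $q$, so that error $\alpha=q\rho$ is at stake. Measuring that cube through $i$-fold intersections takes $N\approx q^{-2i}\rho^{-(p-i)}$. For $q=1$ the best choice is $i=m$, which gives $\alpha^{-(p-m)}$. For $q^2=\rho$, every choice of $i$ gives $\alpha^{-2p/3}$.

### C. Related Work

We know of no published improvement of [17, Theorem 10] for general convex Lipschitz losses. Zheng *et al.* [20] and Wang *et al.* [18] obtain better bounds for highly smooth losses and for linear models. Dagan and Feldman [9] prove noninteractive lower bounds that are exponential in a power of the dimension. Like them, we use moment matching.

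User-level local privacy has been studied for estimation [1, 13] and, with interactive gradient methods, for smooth convex optimization [5, 19].

The closest work with several records and one message is by Salehkaleybar *et al.* [16]. They limit communication instead of requiring privacy, and they assume smooth losses and a strongly convex risk. We borrow their vote on a coarse location and their multiresolution viewpoint. Our lower bound for the second term of (1) adapts their observation that the server must learn the gradient over a whole neighborhood; see also [2].

Estimating a short feature vector is the idea behind factorization mechanisms [11]. Our cells are a functional form of Macbeath regions [12, 3], and we count them with the log-Laplace transform [14, 8]. The new ingredients are a count of the cells on which several functions bend in independent directions, and a decoder that recovers the risk from products of means.

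## II. Noninteractive Private Learning

We build the protocol in three stages. We first count the places where several convex functions bend together. We then use that count to bound the mean of a random convex function from above. Finally, we apply the bound to users with few records and to users with many.

Let $\mathcal F$ be the set of convex 1-Lipschitz functions $f:\mathbb R^p\to\mathbb R$ with $f(0)=0$. Put
$$\Delta_vf(x)=f(x+v)+f(x-v)-2f(x),\qquad M_f(x,\tau)=\{v:\Delta_vf(x)\le\tau\}.$$
The map $v\mapsto\Delta_vf(x)$ is even and convex, with values in $[0,2|v|]$. Hence $M_f(x,\tau)$ is symmetric and convex, contains $\frac\tau2B$, and satisfies $M_f(x,\lambda\tau)\subseteq\lambda M_f(x,\tau)$ for $\lambda\ge1$.

If $g$ is $f$ minus a supporting affine function at $x$, then
$$0\le g(x+v)\le\Delta_vf(x).\tag{2}$$
Write $M=M_f(x,\tau)$. We will use the implication
$$y\in x+M/8\quad\Longrightarrow\quad M/4\subseteq M_f(y,\tau)\subseteq4M.\tag{3}$$
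Indeed, if $y\in x+M/2$ and $v\in M/2$, then (2) gives $\Delta_vf(y)\le2\tau$, which proves the first inclusion. If $y\in x+M/8$, it follows that $x\in y+M_f(y,\tau)/2$, and we may exchange $x$ and $y$.

### A. Counting Common Bends

Write an ellipsoid as $E=x_E+J_E$, where $J_E=A_EB$ and $A_E$ is positive definite. Let $\rho_E$ be its largest semi-axis, and put
$$\|u\|_E=|A_Eu|,\qquad \Omega_i(E)=\rho_E^{p-i}/\mathrm{vol}(E).$$
Let $|u_1\wedge\dots\wedge u_i|$ be the $i$-dimensional volume spanned by $u_1,\dots,u_i$. The product of the $i$ largest singular values of $A_E^{-1}$ is $O(\Omega_i(E))$, so
$$|u_1\wedge\dots\wedge u_i|\lesssim\Omega_i(E)\prod_l\|u_l\|_E.\tag{4}$$

The next two lemmas are proved in Appendix B.

**Lemma 4.** *There is a family $\mathcal E$ of ellipsoids with the following properties.*

1. *For every ellipsoid $x+J$ with center $x$, some $E\in\mathcal E$ satisfies $x+J/4\subseteq E\subseteq x+J$.*
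2. *For $\lambda\ge2$, a convex body $K$ contains at most $\lambda^{O(1)}$ members of volume at least $\mathrm{vol}(K)/\lambda$.*

**Lemma 5.** *Let $f\in\mathcal F$ and $0<\tau\le2$. There is a smooth convex function $\varphi$ on $2B$, with $|\nabla\varphi|\le C$, such that $\nabla^2\varphi(y)\succeq c\tau ww^\top$ whenever $M_f(y,\tau)\subseteq\{v:|\langle w,v\rangle|\le1\}$.*

Fix an accuracy $\alpha=2^{-S}\in[1/n,1]$. A *cell* is a member of $\mathcal E$ that lies in $2B$ and has volume at least $\alpha^p/\Lambda$. We say that $f$ *bends on $E$ with height $\tau$ and normal $w$* if
$$J_E\subseteq M_f(y,\tau)\subseteq\{v:|\langle w,v\rangle|\le1\}\quad\text{for all }y\in E.$$
This forces $\|w\|_E\le1$. It remains true on every ellipsoid contained in $E$.

**Lemma 6.** *Fix $1\le i\le p$, functions $f_1,\dots,f_i\in\mathcal F$, heights $\tau_l\in(0,2]$ and $\rho>0$. Consider the cells $H$ with $\rho/2<\rho_H\le\rho$ on which each $f_l$ bends with height $\tau_l$ and some normal $w_l$, where*
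$$|w_1\wedge\dots\wedge w_i|\ge\Lambda^{-3}\Omega_i(H).$$
*There are at most $\Lambda^{O(1)}\rho^{2i-p}/(\tau_1\cdots\tau_i)$ such cells.*

*Proof:* We first bound their overlap. Let $K(y)=\rho B\cap\bigcap_lM_{f_l}(y,\tau_l)$. If such a cell $H$ contains $y$, then $H\subseteq y+2K(y)$. Since $K(y)$ lies in the $i$ slabs,
$$\mathrm{vol}\,K(y)\lesssim\rho^{p-i}/|w_1\wedge\dots\wedge w_i|\lesssim\Lambda^3\,\mathrm{vol}(H).$$
By Lemma 4, each point therefore lies in at most $\Lambda^{O(1)}$ of the cells.

Let $\varphi_l$ be given by Lemma 5 for $(f_l,\tau_l)$. The map $y\mapsto y+\sum_l\nabla\varphi_l(y)$ is injective and has bounded image, so
$$\int_{2B}\det\Big(I+\sum_l\nabla^2\varphi_l\Big)\le C.$$
On $H$, the integrand is at least $c\,\tau_1\cdots\tau_i\,|w_1\wedge\dots\wedge w_i|^2$, by the Cauchy–Binet formula. Since $\mathrm{vol}(H)\lesssim\rho^p$, its integral over $H$ is at least $c\Lambda^{-6}\rho^{p-2i}\tau_1\cdots\tau_i$. Summing over the cells gives the bound. ∎

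### B. An Upper Envelope for the Mean

Let $1\le k\le p$, and let $f_1,\dots,f_k$ be independent copies of a random $f\in\mathcal F$. Put $F=\mathbb Ef$. For a function $\psi$ on $\mathcal F$, write $\bar\psi=\mathbb E\psi(f)$.

**Grids.** For cells, write $H\prec E$ if $H\subseteq E$ and $\mathrm{vol}(E)\le\Lambda\,\mathrm{vol}(H)$. This implies $E\subseteq x_H+2\Lambda J_H$. By Lemma 4, each cell has $\Lambda^{O(1)}$ cells above it and below it. Two cells are *neighbors* if some cell is below both.

The *grid points* of $E$ are the points of $x_E+A_E\mathbb Z^p/\Lambda$ that lie in $E$. The cell *resolves* $y$ if the half-open lattice box containing $y$ has its closure in $E$. We can then round $y$, coordinate by coordinate, to a random vertex $Y$ of that box with $\mathbb EY=y$. Put
$$I_Ef(y)=\mathbb E_Y f(Y),\qquad \mathrm{gap}_{E,y}(f)=I_Ef(y)-f(y)\ge0.$$

**Probes.** Fix a $\Lambda^{-3}$-net of the unit ball of $\|\cdot\|_E$, of size $\Lambda^{O(1)}$. A *label* on $E$ is a pair $(\tau,u)$, where the height $\tau$ is a power of two in $[\alpha/4,2]$ and $u$ is a net point with $\|u\|_E\ge1/\Lambda$. A function *has* this label if it bends on $E$ with height $\tau$ and a normal $w$ such that $\|w-u\|_E\le\Lambda^{-3}$. Order the labels by increasing height, breaking ties arbitrarily.

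Each label gives two kinds of *probes* of $E$:

- the indicator probe $\psi(f)=\tau\cdot\mathbf 1[f\text{ has the label}]$;
- the gap probe $\psi(f)=\mathrm{gap}_{E,y}(f)\cdot\mathbf 1[\text{it is the first label that }f\text{ has}]$, for each $y$ that is a grid point of a neighbor and is resolved by $E$.

A cell has $\Lambda^{O(1)}$ probes. By (2), each takes values in $[0,\tau]$.

**Features.** A *feature* is a list $(H;\psi_1,\dots,\psi_i)$ with $1\le i\le k$. Here $\psi_l$ is a probe of a cell $E_l\succ H$ with label $(\tau_l,u_l)$, and we require
$$|u_1\wedge\dots\wedge u_i|\ge\Lambda^{-2}\Omega_i(H).\tag{5}$$
Its *scale* is $s=(\rho_H^{2i-p}\tau_1\cdots\tau_i)^{1/2}$, and its *value* is $\prod_l\bar\psi_l$.

The vector $\Phi(f_1,\dots,f_k)$ has a coordinate $s^{-1}\prod_l\psi_l(f_l)$ for each feature. By independence, the mean of this coordinate is the value divided by $s$. The vector also has a coordinate $f_1(y)$ for each grid point $y$ of each *large* cell, meaning a cell of volume at least $1/\Lambda$. Its dimension is $(n\Lambda)^{O(1)}$.

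**Corollary 7.** *For all inputs, $|\Phi(f_1,\dots,f_k)|\le\Lambda^{O(1)}$.*

*Proof:* Suppose the coordinate of a feature is nonzero. Then each $f_l$ bends on $H$ with height $\tau_l$. By (4) and (5), the normals span volume at least $(\Lambda^{-2}-C\Lambda^{-3})\Omega_i(H)$, so Lemma 6 counts $H$. The square of the coordinate is at most $\rho_H^{p-2i}\tau_1\cdots\tau_i$.

There are $\Lambda^{O(1)}$ features for each $H$, and $\Lambda^{O(1)}$ choices of $i$, of the heights and of a dyadic $\rho$. So the feature coordinates contribute $\Lambda^{O(1)}$ to $|\Phi|^2$. The other coordinates number $\Lambda^{O(1)}$ and are bounded by 2. ∎

Figure 2 decodes an estimate of $\mathbb E\Phi$. It rests on a simple fact: if two features differ in one probe, the ratio of their values is the ratio of the means of those two probes.

> **Input.** A tolerance $\eta$ and a vector $\hat\Phi$ with $\|\hat\Phi-\mathbb E\Phi\|_\infty<\eta$. For a feature with value $X$ and estimated coordinate $\hat\phi$, put $X^\pm=s(\hat\phi\pm\eta)$. Treat an empty list of probes as a feature with $X=X^\pm=1$.
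>
> **Server side computation.**
>
> 1. Set $\mathrm{low}(\psi)=0$ for every probe. Make $S+1$ passes over all features and their probes $\psi$. With $X$ the value of the feature:
>    - if deleting $\psi$ gives a feature with value $\Pi$, raise $\mathrm{low}(\psi)$ to $X^-/\Pi^+$ if that is larger;
>    - if replacing $\psi$ by a probe $\pi$ gives a feature with value $\Pi$, raise $\mathrm{low}(\psi)$ to $\mathrm{low}(\pi)X^-/\Pi^+$ if that is larger.
> 2. Set $U(y)=\hat\Phi_y+\eta$ at grid points of large cells, and $U(y)=\infty$ at other grid points. Make $S$ passes over the pairs $(E,y)$ that index gap probes. Lower $U(y)$ to $I_EU(y)-\sum_\psi\mathrm{low}(\psi)$ if that is smaller, where the sum is over the gap probes of $(E,y)$.
>
> **Output.** The function $\hat F(x)=\min\{I_EU(x):E\text{ resolves }x\}$, and a grid point $\hat z$ with the least value of $U$.

Figure 2. Decoding an upper envelope (ENVELOPE)

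**Definition 8.** *Let $0<\kappa\le1$. A point $x\in B$ is $\kappa$-regular if, for every $v\in B$,*
$$\Pr\big[\Delta_vf(x)>\Lambda(\Delta_vF(x)+\kappa|v|)\big]\le\alpha/8.$$

Every point of $B$ is 1-regular.

**Theorem 9.** *Let*
$$N_*=\alpha^{-2}+\alpha^{-p/2}+\kappa^{p/3}\alpha^{-2p/3}+\alpha^{-(p-k)}.$$
*There is a constant $C_1$ such that, if $\eta\le\Lambda^{-C_1}N_*^{-1/2}$, then* ENVELOPE *satisfies*
$$F(x)\le\hat F(x)\le F(x)+\Lambda\alpha\qquad\text{and}\qquad F(\hat z)\le F(x)+\Lambda\alpha$$
*at every $\kappa$-regular point $x$.*

*Proof:* We always have $X^-\le X\le X^+$ and $X^+>0$. So the updates preserve $0\le\mathrm{low}(\psi)\le\bar\psi$. The means of the gap probes of $(E,y)$ sum to at most $\mathrm{gap}_{E,y}(F)$, so the updates also preserve $U\ge F$. Convexity now gives $\hat F\ge F$, and $F(\hat z)\le U(\hat z)\le\hat F(x)$. It remains to bound $\hat F(x)$ at a fixed regular point $x$.

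**Step 1: cells around $x$.** For $t\in\{\alpha,2\alpha,4\alpha,\dots,1\}$, let
$$M_t=M_F(x,t),\qquad R_t=\min\{t^{1/2},(t^2/\kappa)^{1/3}\}\in[t,1].$$
Let $r_i$ be the supremum of the radii of centered $(p-i+1)$-dimensional balls in $M_t$. Thus $t/2\le r_1\le\dots\le r_p\le\infty$. Put
$$\rho_t=\min\{r_k,R_t\},\qquad K_t=M_t\cap\rho_tB,\qquad T_t=\Lambda(t+\kappa\rho_t).$$
Then $K_t\subseteq K_{2t}\subseteq2K_t$. Let $j$ be the number of indices $i\le k$ with $r_i\le R_t$. Either $j=k$ and $\rho_t=r_k$, or $j<k$ and $\rho_t=R_t$.

By John's theorem, there is a centered ellipsoid $J_t$ with $K_t/\sqrt p\subseteq J_t\subseteq K_t$. Comparing inscribed balls shows that its semi-axes are, up to constant factors,
$$r_1,\dots,r_j,\rho_t,\dots,\rho_t.\tag{6}$$
Let $c_0=1/(64p^2)$. By Lemma 4, choose a cell $E_t$ with $x+c_0J_t/4\subseteq E_t\subseteq x+c_0J_t$.

Put $b_t(f)=\max_{v\in K_t/p}\Delta_vf(x)$. The endpoints of the axes of $J_t$ lie in $K_t$, and their convex hull contains $K_t/p$. Convexity and regularity therefore give
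$$b_t\le2,\qquad\mathbb Eb_t\le pt,\qquad\Pr[b_t>T_t]\le p\alpha/8.\tag{7}$$

**Claim 10.** *Let $\tau\in[\alpha/4,2]$ be a power of two, and let $v\in K_t$. If $b_t(f)\le8p\tau$ and $\Delta_vf(x)\ge\tau$, then $f$ has a label $(\tau,u)$ on $E_t$ with $\langle u,v\rangle\ge1/5$.*

*Proof:* The set $M=M_f(x,\tau)$ contains $8c_0K_t$. By (3), $J_{E_t}\subseteq M_f(y,\tau)\subseteq4M$ for every $y\in E_t$. The point $v$ is not interior to $M$. Hence some $w$ satisfies $|\langle w,\cdot\rangle|\le1$ on $4M$ and $\langle w,v\rangle\ge1/4$.

Let $u$ be a net point nearest to $w$. Since $K_t\subseteq CJ_{E_t}$ and $\Lambda$ is large, we get $\langle u,v\rangle\ge1/5$ and $\|u\|_{E_t}\ge c\ge1/\Lambda$. ∎

**Step 2: reference probes.** Let $W=\Lambda^{O(1)}$ be eight times the largest number of labels on a cell. We find indicator probes $\pi_1,\dots,\pi_j$ of $E_t$, with labels $(\tau_i,u_i)$, such that for every $i\le j$,
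$$\tau_i\le T_t,\qquad\bar\pi_i\ge t/W,\qquad|u_1\wedge\dots\wedge u_i|\ge\frac{5^{-i}}{r_1\cdots r_i}.\tag{8}$$

Suppose $u_1,\dots,u_{i-1}$ have been chosen. By the definition of $r_i$, their orthogonal complement contains a vector $v$ with $|v|\le r_i$ and $\Delta_vF(x)=t$. In particular, $v\in K_t$.

The variable $a=\Delta_vf(x)$ has mean $t$. Each of the events $\{a<t/4\}$, $\{a<b_t/(4p)\}$ and $\{a>T_t\}$ contributes at most $t/4$ to this mean. Outside these events, Claim 10 applies with $\tau\le a<2\tau$.

It follows that the indicator probes with $\tau\le T_t$ and $\langle u,v\rangle\ge1/5$ have total mean at least $t/8$. Let $\pi_i$ be one with the largest mean. Its vector $u_i$ is at distance at least $1/(5r_i)$ from the span of the earlier vectors. This proves (8).

**Step 3: exchanging one probe.** Fix $t\le1/2$. In this step and the next, $r_i$, $j$, $\pi_i$, $u_i$, $\rho$ and $R$ refer to level $2t$.

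Apply Lemma 4 to $x+c_0J_t/(4\sqrt p)$ to get a cell $H\subseteq E_t\cap E_{2t}$. The ellipsoids $J_H$, $J_{E_t}$, $J_{E_{2t}}$ and $J_{2t}$ lie within constant multiples of one another. So $H\prec E_t$ and $H\prec E_{2t}$, and (6) gives
$$\Omega_i(H)\asymp\rho^{j-i}/(r_1\cdots r_j).$$
By (8), the *reference list* $(H;\pi_1,\dots,\pi_j)$ is a feature.

Let $\psi$ be any probe of $E_t$, with label $(\tau,u)$ and $\tau\le T_t$. Write $u=\sum_la_lu_l+z$, where $z$ is orthogonal to every $u_l$. Then
$$1/\Lambda\lesssim\|u\|_H\le\sum_l|a_l|+\rho|z|.$$
So one of the following cases holds.

- Some $|a_l|\gtrsim1/\Lambda$. Replacing $\pi_l$ by $\psi$ gives spanned volume $\gtrsim\Omega_j(H)/\Lambda$.
- $|z|\gtrsim1/(\Lambda\rho)$ and $j<k$. Appending $\psi$ gives volume $\gtrsim\Omega_{j+1}(H)/\Lambda$.
- $|z|\gtrsim1/(\Lambda\rho)$ and $j=k$. Then $\rho=r_k$. Replacing $\pi_k$ by $\psi$ gives volume at least $|z|\,|u_1\wedge\dots\wedge u_{k-1}|\gtrsim\Omega_k(H)/\Lambda$.

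In each case the new list satisfies (5), so it is a feature.

Next we bound the scale $s$ of the reference list or of the new list. If the list has $i\ge1$ probes, then $i=k$ or $\rho=R$. All its heights are at most $T_{2t}$, so
$$\frac{s^2}{t^{2i}}\lesssim\Lambda^p\,\rho^{-p}\Big(\frac{\rho^2(t+\kappa\rho)}{t^2}\Big)^i.$$
At $\rho=R$, the right side is $O(\Lambda^pR^{-p})$. For $i=k$ and $\rho=t$, it is $O(\Lambda^pt^{k-p})$. Its logarithm is convex in $\ln\rho$, and $t\le\rho\le R$. Hence in all cases
$$\frac{s^2}{t^{2i-2}}\lesssim\Lambda^p\big(t^{2-p/2}+\kappa^{p/3}t^{2-2p/3}+t^{2+k-p}\big)\lesssim\Lambda^p\alpha^2N_*.$$
The last inequality holds because each monomial is largest at $t=\alpha$ or at $t=1$. For large $C_1$, both lists therefore satisfy
$$X^+-X^-=2s\eta\le\alpha t^{i-1}/(4W^p).\tag{9}$$

**Step 4: propagating the error.** We show that after pass $1+\log_2(1/t)$, every probe of $E_t$ with height at most $T_t$ satisfies
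$$\mathrm{low}(\psi)\ge(1-\alpha/t)\bar\psi-\alpha/(4W).\tag{10}$$
The cell $E_1$ contains a ball of constant radius. So $(E_1;\psi)$ is a feature of scale $O(1)$, and deleting $\psi$ proves (10) for $t=1$.

Let $t\le1/2$. We may assume $\bar\psi>\alpha/(4W)$, since otherwise (10) is trivial. Let $\Pi$ and $X$ be the values of the reference list and the new list. Let $Z$ be the product of the means of the probes they share. By induction, (8) and (9),
$$\mathrm{low}(\pi_l)\ge\Big(1-\frac{3\alpha}{4t}\Big)\bar\pi_l,\qquad\Pi^+\le\Big(1+\frac\alpha{4t}\Big)\Pi,\qquad X^-\ge Z\Big(\bar\psi-\frac\alpha{4W}\Big).$$
Here $\Pi=Z\bar\pi_l$ if $\pi_l$ was replaced, and $\Pi=Z$ if $\psi$ was appended. In both cases the update gives (10).

**Step 5: summing the gaps.** Let $t>\alpha$, and let $y$ be a grid point of $E_{t/2}$ that is resolved by $E_t$. These two cells are neighbors by Step 3. By (2), $\mathrm{gap}_{E_t,y}(f)\le b_t(f)$.

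If $\alpha\le b_t(f)\le T_t$, apply Claim 10 with $\tau\le b_t(f)<2\tau$ and a maximizing $v$. It shows that $f$ has a first label, of height at most $T_t$. By (7), the gap probes of such heights have total mean between $\mathrm{gap}_{E_t,y}(F)-C\alpha$ and $pt$. Hence (10) gives
$$\sum_\psi\mathrm{low}(\psi)\ge\mathrm{gap}_{E_t,y}(F)-C\alpha.\tag{11}$$

Start from $Y_{\alpha/2}=x$, and obtain $Y_t$ by rounding $Y_{t/2}$ to the lattice of $E_t$. Two points of a box at any level up to $t$ differ by an element of $(\sqrt p/\Lambda)c_0K_t$. Since $\Lambda\ge4p(S+1)$, the box used at level $t$ lies in $x+c_0J_t/4\subseteq E_t$. So $E_t$ resolves $Y_{t/2}$.

The cell $E_1$ is large. Downward induction with (11) gives, for every possible value of $Y_t$,
$$U(Y_t)\le F(Y_t)+2\eta+C\alpha\log_2(1/t).$$
Finally, $\mathbb EF(Y_\alpha)\le F(x)+p\alpha$ by (2) and (7). Therefore $\hat F(x)\le\mathbb EU(Y_\alpha)\le F(x)+\Lambda\alpha$. ∎

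### C. From Records to Functions

Extend each loss to $\mathbb R^p$ by
$$\ell(x;d)=\min_{\theta\in\mathcal C}\{\ell(\theta;d)+2|x-\theta|\},$$
and subtract a constant so that $\ell(0;d)=0$. Excess risks on $\mathcal C$ do not change. The extension is convex and 2-Lipschitz. With $\mathrm{proj}$ the projection onto $\mathcal C$, it satisfies
$$\ell(x;d)\ge\ell(\mathrm{proj}(x);d)+\mathrm{dist}(x,\mathcal C).\tag{12}$$
So it suffices to minimize $L$ over $\mathbb R^p$ and then project.

Lemma 15 in Appendix A estimates the mean of our vectors with coordinatewise error $\Lambda^{O(1)}/\sqrt N$. Given $k$ and $\kappa$, let $\alpha$ be the least power of two with $N_*\le N/\Lambda^{C_2}$, where $C_2$ is a large constant. Set $\eta=\Lambda^{-C_1}N_*^{-1/2}$, which then exceeds the estimation error. When $N\ge\Lambda^C$, we have $1/n\le\alpha\le\Lambda^{-2}$ and
$$\alpha\le\Lambda^{O(1)}\big(N^{-1/2}+N^{-2/p}+\sqrt\kappa\,N^{-3/(2p)}+N^{-1/(p-k)}\big),\tag{13}$$
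where the last term is absent if $k=p$.

Taking $k=\min\{m,p\}$, $\kappa=1$ and $f_l=\ell(\cdot;d_l)/2$ in Theorem 9 gives the following.

**Corollary 11.** *Suppose $N\ge\Lambda^C$. With probability $1-\gamma$, a noninteractive one-bit $\varepsilon$-LDP protocol minimizes the normalized risk, and approximates it uniformly on $\mathcal C$, with error*
$$\Lambda^{O(1)}N^{-1/\max\{2,\,p-m,\,2p/3\}}.$$

Users with many records can do more. They first agree on a coordinate frame. Then they cap the slopes of their empirical risks, as in Figure 3.

> **Input.** Each user has $m>\Lambda^2$ records. Put $h=\Lambda/\sqrt m$, $k=p$ and $\kappa=1/\sqrt m$.
>
> **User side computation.**
>
> 1. Form empirical risks $\hat L_0,\dots,\hat L_p$ from disjoint blocks of $\lfloor m/(p+1)\rfloor$ records.
> 2. Let $\hat K=\{\hat L_0\le\min\hat L_0+h\}$. Apply Lemma 4(1) to the largest ellipsoid inscribed in $\hat K$, and call the result $E$ the *frame*. Put $\mathsf T_E(z)=x_E+5pA_Ez$.
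> 3. For $1\le l\le p$, let $g_l(z)=\min_y\{\hat L_l(\mathsf T_E(y))+h|z-y|\}$ and $f_l=(g_l-g_l(0))/h\in\mathcal F$.
> 4. Form a vector with one block for each possible frame. Put $(1,\Phi(f_1,\dots,f_p))$ in block $E$ and zeros elsewhere. Report it using Lemma 15.
>
> **Server side computation.** Select the block $E$ with the largest estimated first coordinate. Divide the rest of that block by this coordinate, and run ENVELOPE to get $\hat z$.
>
> **Output.** $\theta_{\sf priv}=\mathrm{proj}\big(\mathsf T_E((1-\Lambda^2\alpha)\hat z)\big)$.

Figure 3. Noninteractive optimization with many records (MANY-RECORDS)

**Theorem 12.** *For every $p$ there is a constant $C$ with the following property. Let $m\ge1$, $\varepsilon\le1$ and $N\ge\Lambda^C$. For every convex 1-Lipschitz loss on $\mathcal C\subseteq B$, there is a noninteractive $\varepsilon$-LDP protocol with one-bit reports such that, for every $\mathcal P$, with probability at least $1-\gamma$,*
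$$err_{\mathcal P}(\theta_{\sf priv})\le\Lambda^C\,\mathcal R(N,m).$$

*Proof:* If $m\le\Lambda^2$, use Corollary 11. Otherwise use MANY-RECORDS, whose privacy follows from Lemma 15. Put $\delta=(nm)^{-2}$, so that $\delta\le\min\{\alpha/16,h\alpha\}$.

**The frame.** Let $\mathcal K(t)=\{L\le L^*+t\}$. Call a frame *good* if
$$E\subseteq\mathcal K(2h)\qquad\text{and}\qquad\mathcal K(h/2)\subseteq\mathsf T_E(B).$$
Convexity gives $\mathrm{vol}\,\mathcal K(2h)\le4^p\,\mathrm{vol}\,\mathcal K(h/2)$. By Lemma 4, there are $O(1)$ good frames.

The set $\hat K$ always contains a ball of radius $h/2$, and by (12) it lies in $2B$. So there are $m^{O(1)}$ possible frames.

By Hoeffding's inequality and a net, $|\hat L_0-L|\le h/4$ on $2B$ with probability $1-\delta$. In that case $\mathcal K(h/2)\subseteq\hat K\subseteq\mathcal K(2h)$. John's theorem gives $\hat K\subseteq x_E+(4p+1)J_E$, so the frame is good.

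Let $q_E$ be the probability that a user chooses $E$. Her blocks of records are independent, so block $E$ of her vector has mean $q_E\cdot(1,\mathbb E\Phi)$, with $\Phi$ computed in frame $E$. Some frame has $q_E\ge c$. On the event of Lemma 15, the selected frame thus has $q_E\ge c/2>\delta$, and so it is good. After the division, the error is still $\Lambda^{O(1)}/\sqrt N<\eta$.

Fix this frame, and write all functions in the coordinate $z$. The losses are $C$-Lipschitz and bounded below by $-C$. The risk has a minimizer $z^*\in B$, and $L\le L^*+2h$ on $B/(5p)$. Let $\hat L$ and $g$ come from one block of records, and put $G=\mathbb Eg\le L$.

We use a standard fact [6]. For a finite convex integrand and any $\xi\in\partial L(y)$, there is a measurable choice of subgradients $\xi(d)\in\partial\ell(y;d)$ with mean $\xi$. Let $\hat\xi$ be their average over the block. If $|\xi|\le h/4$, then Hoeffding's inequality gives $|\hat\xi|\le h/2$ with probability $1-\delta$. On that event,
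$$g(z)\ge\hat L(y)+\langle\hat\xi,z-y\rangle\quad\text{for all }z.\tag{14}$$

**The minimizer is regular.** Take $y=z^*$ and $\xi=0$, and fix $v\in B$. The quantity
$$\hat D(w)=\hat L(z^*+w)-\hat L(z^*)-\langle\hat\xi,w\rangle$$
is an average of independent variables in $[0,C|w|]$. Call its mean $D(w)$, and let $\beta=C\Lambda|v|/m$. The multiplicative Chernoff bound and a net of spacing $|v|/m$ show that, with probability $1-\delta$,
$$D(w)/2-\beta\le\hat D(w)\le2D(w)+\beta\quad\text{for all }|w|\le4|v|.$$

When $|\hat\xi|\le h/2$, (14) gives $g(z^*)=\hat L(z^*)$, and hence
$$g(z^*+v)-g(z^*)-\langle\hat\xi,v\rangle=\min_w\big\{\hat D(w)+h|v-w|-\langle\hat\xi,v-w\rangle\big\}.$$
The last two terms add up to between $\frac h2|v-w|$ and $\frac{3h}2|v-w|$. Comparison with $w=0$ shows that the minimum is attained with $|w|\le4|v|$. The same holds for $-v$.

Define the deterministic number
$$\Gamma=\sum_{\pm}\ \min_{|w|\le4|v|}\{D(w)+h|{\pm v}-w|\}.$$
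With probability $1-2\delta$, we have $\Gamma/2-2\beta\le\Delta_vg(z^*)\le2\Gamma+2\beta$. Since $\Delta_vg\ge0$ always, the lower bound gives $\Gamma\le4\Delta_vG(z^*)+4\beta$. So with the same probability,
$$\Delta_vg(z^*)\le8\Delta_vG(z^*)+10\beta.$$
Since $\beta/h=C\kappa|v|$, dividing by $h$ shows that $z^*$ is $\kappa$-regular. Theorem 9 now gives
$$G(\hat z)\le G(z^*)+h\Lambda\alpha\le L^*+h\Lambda\alpha.$$

**Removing the cap.** Let $y$ minimize $L(y)+\frac h4|\hat z-y|$. Then $|\hat z-y|\le|\hat z-z^*|\le3$. By optimality, some $\xi\in\partial L(y)$ has $|\xi|\le h/4$ and $\langle\xi,\hat z-y\rangle=\frac h4|\hat z-y|$. Both sides of (14) are bounded at $z=\hat z$, so taking expectations gives
$$L(y)+\tfrac h4|\hat z-y|\le G(\hat z)+C\delta\le L^*+2h\Lambda\alpha.$$
In particular, $|\hat z-y|\le8\Lambda\alpha$. With $\lambda=\Lambda^2\alpha$, we can therefore write $(1-\lambda)\hat z=(1-\lambda)y+\lambda y'$, where $|y'|\le8/\Lambda\le1/(5p)$. By convexity,
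$$L((1-\lambda)\hat z)\le L^*+2h\Lambda\alpha+2h\lambda.$$
Substituting (13), with $k=p$ and $\kappa=m^{-1/2}$, completes the proof. ∎

## III. Lower Bounds for Noninteractive Protocols

We now show that each term of (1) is necessary. Reports may have any length.

**Theorem 13.** *Let $m\ge1$, $\varepsilon\le1$ and $N\ge1$. There is a convex 1-Lipschitz loss on $\mathcal C=B$ such that, for every noninteractive $\varepsilon$-LDP protocol, some $\mathcal P$ gives*
$$\Pr\big[err_{\mathcal P}(\theta_{\sf priv})\ge c\,\mathcal R(N,m)/(\ln 3n)^{2/p}\big]\ge1/4.$$
*The logarithm is needed only for the second term of (1).*

Three of the four terms follow from a correlation bound of the kind used in [7, 10].

**Lemma 14.** *Let $V$ be finite, and let $\mathcal P_{v,\pm}$, for $v\in V$, have bounded densities with respect to $\mathcal P_0$. Let $\delta_v\in L^2(\mathcal P_0^m)$ be the density of $\mathcal P_{v,+}^m-\mathcal P_{v,-}^m$. Suppose that for all $v$ and $\theta$,*
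$$\sum_{v'}|\langle\delta_v,\delta_{v'}\rangle|\le\Xi,\qquad err_{\mathcal P_{v,+}}(\theta)+err_{\mathcal P_{v,-}}(\theta)\ge2\beta.$$
*If $N\Xi\le|V|/25$, then every noninteractive $\varepsilon$-LDP protocol has error at least $\beta$, with probability at least $1/4$, on one of these distributions.*

*Proof:* Fix the public coins and a user. Let $r(z|\mathbf d)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of her report with respect to its law $\mu$ on some fixed input. The KL divergence between her reports under $\mathcal P_{v,+}$ and $\mathcal P_{v,-}$ is at most their $\chi^2$ divergence, and hence at most
$$e\int\langle r(z|\cdot)-1,\delta_v\rangle^2\,d\mu(z).$$
The Gram matrix of the $\delta_v$ has norm at most $\Xi$, and $|r-1|\le2\varepsilon$. So these divergences sum over $v$ to at most $11\varepsilon^2\Xi$.

Sum over the users and average over the coins. For some $v$, the two transcripts have KL divergence at most $1/2$, and so total variation distance at most $1/2$. No output has error below $\beta$ for both signs, and the lemma follows. ∎

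*Proof of Theorem 13:* It suffices to treat each term separately.

**The first term.** Let $\ell(\theta;d)=d\theta_1$, where $d\in\{\pm1\}$ has mean $\pm\beta$ and $\beta=c/\sqrt{mN}$. Apply Lemma 14 with $|V|=1$ and $\mathcal P_0$ uniform. Here $\Xi=2(1+\beta^2)^m-2(1-\beta^2)^m\lesssim m\beta^2$.

**The third and fourth terms.** We use least absolute deviation regression, with $\ell(\theta;u,b)=|\langle u,\theta\rangle-b|$. Let $u$ have a fixed $C^\infty$ rotation-invariant density supported in $B$, and write $\mathbb Euu^\top=\nu I$.

On $[-1,1]$, subtract from $\mathrm{sign}(z)$ its $L^2$ projection onto the polynomials of degree less than $p$. Rescale the result to get $\chi$ with $|\chi|\le1$. Then $\chi$ is odd, is orthogonal to those polynomials, and has $\int_0^1\chi>0$. For $\sigma=\pm1$, define the density
$$h_\sigma(z|u)=\tfrac12(1+\sigma u_1\chi(z))\,\mathbf 1[|z|\le1].$$

Let $q=1/(4\sqrt m)$, $0<\rho\le1/4$ and $q\rho\le a\le q$. Put $q_0=1-q-a$ and $V=\rho\mathbb Z^p\cap\frac12B$, so that $|V|\asymp\rho^{-p}$. Under $\mathcal P_{v,\sigma}$, draw $b$ given $u$ as follows.

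- With probability $q_0$, take $b=\pm2$ with $\mathbb E[\mathrm{sign}(b)\,|\,u]=(q/q_0)\langle u,v\rangle$.
- With probability $q$, take $b$ uniform on $[-1,1]$.
- With probability $a$, take $b=\langle u,v\rangle+\rho z$ with $z\sim h_\sigma(\cdot|u)$.

Up to an additive constant, the risk at $\theta=v+\rho y$ is
$$\tfrac12q\nu\rho^2|y|^2+a\rho\,G_\sigma(y),\qquad G_\sigma(y)=\mathbb E|\langle u,y\rangle-z|.$$
The function $G_++G_-$ is even and convex, so the sum of the two risks is least at $v$. Each $G_\sigma$ has a 2-Lipschitz gradient, and $\nabla G_\sigma(0)=-\sigma\nu e_1\int_0^1\chi\ne0$. Since $q\rho\le a$, a small constant step in $y$ lowers each risk by $ca\rho$. The error condition of Lemma 14 therefore holds with $\beta=ca\rho$.

For $\mathcal P_0$, let $b$ be independent of $u$. It is uniform on $\{\pm2\}$ with probability $q_0$, and uniform on $[-1,1]$ otherwise. Put $x=(v-v')/\rho\in\mathbb Z^p$. Direct integration gives
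$$X_{\sigma\sigma'}:=\int\frac{d\mathcal P_{v,\sigma}\,d\mathcal P_{v',\sigma'}}{d\mathcal P_0}=1+\frac{q^2\nu}{q_0}\langle v,v'\rangle+\frac{a^2}{q+a}\Big(\frac{2k_{\sigma\sigma'}(x)}\rho-1\Big),$$
where
$$k_{\sigma\sigma'}(x)=\mathbb E_u\int h_\sigma(z|u)\,h_{\sigma'}(z+\langle u,x\rangle|u)\,dz\in[0,1].$$
With $\Theta=a^2/(q\rho)$, we get $0\le X_{\sigma\sigma'}\le1+1/m+2\Theta$.

The terms of $k_{\sigma\sigma'}$ that depend on the signs are multiples of $\mathbb E[u_1^{i}\,g(\langle u,x\rangle)]$ with $i\in\{1,2\}$. Here $g$ is a correlation of $\chi$ with itself or with $\mathbf 1_{[-1,1]}$. So $g$ is bounded, is supported in $[-2,2]$, and has vanishing moments of every order below $p$.

For $x\ne0$, such a term equals $|x|^{-1}\int g(y)\pi(y/|x|)\,dy$. Here $\pi$ is the marginal, in the direction of $x$, of $u_1^i$ times the density of $u$. Its $p$th derivative is bounded uniformly in that direction. Taylor's theorem shows that the term is $O((1+|x|)^{-p-1})$, which is summable over $\mathbb Z^p$.

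Since $\langle\delta_v,\delta_{v'}\rangle=\sum_{\sigma,\sigma'}\sigma\sigma'X_{\sigma\sigma'}^m$, the mean value theorem gives
$$\Xi\lesssim m\Theta\,(1+1/m+2\Theta)^{m-1}.$$
We use two choices of the parameters.

1. If $m<p$, take $a=q$. Then $\Xi\lesssim\rho^{-m}$. Lemma 14 applies with $\rho=cN^{-1/(p-m)}$ and gives the fourth term.
2. If $m\le N^{2/p}$, take $\rho=cN^{-1/p}$ and $a=\sqrt{q\rho/m}$. Then $q\rho\le a\le q$ and $\Theta=1/m$, so $\Xi=O(1)$. Lemma 14 gives error $ca\rho\asymp m^{-3/4}N^{-3/(2p)}$.

If $m>N^{2/p}$, the third term is smaller than the second.

**The second term.** Let $\rho\le1/4$ and $V=2\rho\mathbb Z^p\cap\frac12B$. Fix a smooth function $\omega$, supported in $B$, with $\omega(y)=y_1$ on $\frac12B$. For a table $\sigma\in\{\pm1\}^V$, put
$$g_\sigma(\theta)=\tfrac12|\theta|^2+c\rho^2\sum_{v\in V}\sigma_v\,\omega((\theta-v)/\rho).$$
For small $c$, this function is $\frac12$-strongly convex and 2-Lipschitz on $B$. A record is a pair $(\sigma,\xi)$ with $\xi\in\{\pm1\}^p$, and its loss is
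$$\big(g_\sigma(\theta)/\sqrt m-\langle\xi,\theta\rangle\big)/(4\sqrt p).$$

In instance $(\sigma,v)$, every record contains the same table $\sigma$, and $\xi$ has independent coordinates with mean vector $v/\sqrt m$. The minimizer is $v-c\rho\sigma_ve_1$. Given $v$, any output with error below $\beta=c'\rho^2/\sqrt m$ reveals $\sigma_v$. Suppose a protocol achieves this error with probability at least $3/4$ on every instance.

Let $\mathcal Q_v$ be the law of one user's $m$ vectors $\xi$, and let $\Sigma$ be their sum. The density of $\mathcal Q_v$ with respect to the uniform law is at most $\exp(\|\Sigma\|_1/(2\sqrt m))$. This bound has mean at most $3^p$. Hence there is one distribution $\mathcal Q$ with $\mathcal Q_v\le3^p\mathcal Q$ for all $v$.

Draw $\sigma$ uniformly. For each user, draw $T=\lceil3^p\ln(20n)\rceil$ independent inputs from $\mathcal Q$, and run her randomizer on each of them with table $\sigma$. Let $Z$ consist of the public coins, these inputs and these reports. Each report carries at most $2\varepsilon^2$ nats about $\sigma$, so $I(\sigma;Z)\le2NT$.

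For any $v$, rejection sampling extracts from $Z$ a transcript for instance $(\sigma,v)$, and fails with probability at most $1/20$. So each $\sigma_v$ can be guessed from $Z$ with probability at least $0.7$. The entries of $\sigma$ are independent, and Fano's inequality gives $I(\sigma;Z)\gtrsim|V|$. This is a contradiction when $\rho=c(N\ln3n)^{-1/p}$, which proves the second term. ∎

## IV. Conclusions

In fixed dimension, the optimal error of noninteractive locally private convex optimization is given by (1), up to logarithmic factors.

**On the positive side,** a few records let a user narrow down where her data matter, without hearing from the server. In dimension 12, the bound of [17] asks for about $\alpha^{-13}$ users. With one, two, three and four records, the optimal numbers are $\alpha^{-11}$, $\alpha^{-10}$, $\alpha^{-9}$ and $\alpha^{-8}$.

**On the negative side,** records cannot remove the dependence of the exponent on the dimension. For $p\ge5$, no value of $m$ gives error $\tilde O(1/\sqrt{mN})$ when $N$ is polynomial in $nm$.

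Several questions remain. We have not tracked how the constants and the powers of the logarithm depend on $p$, and we have treated only $\varepsilon\le1$. Given the public list of features, the server uses polynomially many arithmetic operations and one projection. We do not bound the users' computation.

## Appendix A. The Local Randomizer

We use the halfspace randomizer of [10], reduced to one bit with public coins in the manner of [4].

**Lemma 15.** *Suppose the users hold i.i.d. vectors in $\mathbb R^d$ of norm at most $G$. With probability $1-\gamma$, a noninteractive one-bit $\varepsilon$-LDP protocol estimates their expectation with coordinatewise error $O\big(G\sqrt{\ln(2d/\gamma)/N}\big)$.*

*Proof:* User $i$ divides her vector by $G$ and adds one coordinate to obtain a unit vector $\phi_i$. Let $Z_i$ be independent public standard Gaussian vectors. She sends $b_i=\mathrm{sign}\langle Z_i,\phi_i\rangle$, flipped with probability $1/(1+e^\varepsilon)$. This is $\varepsilon$-LDP, and
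$$\mathbb E[b_iZ_i\,|\,\phi_i]=\sqrt{2/\pi}\,\tanh(\varepsilon/2)\,\phi_i.$$
Each coordinate of $b_iZ_i$ has the absolute value of a standard Gaussian, so it is subgaussian. The server rescales the average of the $b_iZ_i$. A subgaussian tail bound and a union bound finish the proof. ∎

## Appendix B. Missing Proofs

### A. Proof of Lemma 4

Call two ellipsoids $x+J$ and $x'+J'$ *close* if
$$x-x'\in\tfrac18(J\cap J'),\qquad J\subseteq\tfrac32J',\qquad J'\subseteq\tfrac32J.$$
Let $\mathcal E$ be a maximal family in which no two distinct members are close.

For part 1, the ellipsoid $x+J/2$ is close to some member $x'+J'$. Then $x-x'\in J/16$ and $J/3\subseteq J'\subseteq3J/4$. Both inclusions follow.

For part 2, closeness is affine invariant. By John's theorem, we may assume $B\subseteq K\subseteq pB$. The members in question then have semi-axes in $[c/\lambda,p]$. Two of them would be close if their centers and their matrices $A_E$ differed by less than $c'/\lambda$. A packing bound in the space of these parameters gives $\lambda^{O(1)}$ members. ∎

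### B. Proof of Lemma 5

For $\xi\in\mathbb R^p$, let $\mu_\xi$ be the probability density on $4B$ proportional to $\exp((\langle\xi,z\rangle-f(z))/\tau)$. Put
$$\Psi(\xi)=\tau\ln\int_{4B}e^{(\langle\xi,z\rangle-f(z))/\tau}\,dz.$$
Then $\nabla\Psi(\xi)$ is the mean of $\mu_\xi$, and $\tau\nabla^2\Psi(\xi)$ is its covariance $\Sigma_\xi$. As for any such exponential family, $\nabla\Psi$ is a diffeomorphism onto the interior of $4B$.

Let $\varphi$ be the Legendre transform of $\Psi$. At $y=\nabla\Psi(\xi)$, we have $\nabla\varphi(y)=\xi$ and $\nabla^2\varphi(y)=\tau\Sigma_\xi^{-1}$.

Integrating over the cap $\{z\in 4B:\langle\xi,z\rangle\ge3|\xi|\}$ gives $\Psi(\xi)\ge3|\xi|-C$. If $|y|\le2$, convexity gives
$$\Psi(\xi)\le\Psi(0)+\langle y,\xi\rangle\le C+2|\xi|.$$
Hence $|\nabla\varphi|\le C$ on $2B$.

By [15, Theorem 5.14], an isotropic log-concave density $\mu$ on $\mathbb R^p$ satisfies $\mu(v)\ge2^{-p}\mu(0)$ for $|v|\le1/9$. So $v^\top\Sigma_\xi^{-1}v\le1/81$ implies $\mu_\xi(y\pm v)\ge2^{-p}\mu_\xi(y)$, and hence $\Delta_vf(y)\le2p\tau$. It follows that
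$$\{v:v^\top\Sigma_\xi^{-1}v\le(18p)^{-2}\}\subseteq M_f(y,\tau).$$
If the right side lies in the slab $\{v:|\langle w,v\rangle|\le1\}$, then $\Sigma_\xi^{-1}\succeq ww^\top/(18p)^2$, as required. ∎
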